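# Collinearity and Bayes Experts: A Two-Thirds Power Law for Competitive Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes expert predicts with a symmetric, unimodal prior that may be tailored to the unknown regression coefficients. Foster and Stine showed that one procedure comes within a constant factor of every such expert when the predictors are orthonormal and loss accumulates over the observed data. We ask what factor is attainable when the predictors are collinear and loss is measured on future data. Let $A$ be the largest eigenvalue, and $\kappa$ the condition number, of the Gram matrix of $p$ standardized predictors. In the worst case the factor is $\min(A,\kappa^{2/3})$, to within a multiple of $\log^{3/2}p$. The bounds agree up to constants when $\kappa^2/A$ is smaller than a fixed negative power of $\log p$. In particular, for predictors with a fixed common positive correlation, the best factor has exact order $p^{2/3}$. The bounds are non-asymptotic and hold for both squared error and predictive divergence. The upper bound comes from an explicit mixture of least squares fits, and it also covers hierarchical priors and singular designs.

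**Keywords and phrases:** collinearity, oracle inequality, predictive divergence, risk inflation, unimodal prior.

## 1. Introduction

Suppose that we observe

$$Y=X\beta+Z,\qquad Z\sim N(0,I_n),\tag{1}$$

and must forecast a second set of responses at the same values of the predictors. The columns $X_1,\dots,X_p$ of $X$ have unit length. They are otherwise arbitrary, and $p$ may exceed $n$. Write $\mu=X\beta$ and $G=X^tX$. Let $A$ and $\alpha$ denote the largest and smallest eigenvalues of $G$, and put $\kappa=A/\alpha\le\infty$.

Foster and Stine [8] proposed judging a forecast against *Bayes experts*. Such an expert treats the coefficients as a sample from a symmetric, unimodal prior, chosen by an oracle who knows $\beta$. The shape restriction is meant to keep the oracle from giving $\beta$ away. It succeeds in their setting, where the PolyShrink density is within a constant factor of the best expert. That theorem rests on two simplifications. The predictors are orthonormal, and loss on future data is replaced by loss accumulated over past data. How close can one come to the best expert without these simplifications?

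Table 1 gives the answer for three kinds of design. It also lists the factor for *coordinate experts*, who are told the best subset of predictors. Foster and Stine found Bayes experts the easier of the two to compete with. Under collinearity they can be far harder.

**Table 1.** *Best attainable factor for future loss. The last column is new.*

| Design | Coordinate experts | Bayes experts |
|---|---|---|
| $A$ bounded, $G$ possibly singular | $O(\log p)$ | $O(\log^{3/2}p)$ |
| Fixed common correlation in $(0,1)$ | $O(\log p)$ | $\asymp p^{2/3}$ |
| Common correlation in $[1-p^{-1/2},1)$ | $O(\log p)$ | $\asymp p$ |

In the last row, no procedure improves the order of the factor obtained by least squares.

A heuristic calculation explains the exponent. Suppose that the predictors share a common correlation, and that the prior density is a staircase with a steep drop at distance $\tau$ beyond each $\beta_j>0$. The prior then bounds each coefficient from above, while the data determine their sum very accurately. Together these confine every coefficient to an interval of length about $\tau$. In units with $\alpha=1$, the fit has variance about $p\tau^4$ and squared bias about $p/(\kappa\tau^2)$. Choosing $\tau=\kappa^{-1/6}$ gives risk $p\kappa^{-2/3}$. A statistician who does not know where the steps are has risk of order $p$.

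Our main work is to show that no expert gains much more than this, in any design. The estimator that demonstrates this averages least squares fits, favoring subsets whose members load on a common direction. Put

$$K=\min(A,\kappa^{2/3}),\qquad \eta=K/A .\tag{2}$$

Define a distribution $\nu$ on subsets $S\subseteq\{1,\dots,p\}$ in three steps.

1. Draw $k\ge0$ with probability $2^{-k-1}$.
2. Let $\hat g$ be the sum of $k$ independent, uniform draws from the $2p$ vectors $\pm X_j$.
3. Include each $j$ in $S$ independently, with odds $o_j=1/p+\eta(X_j^t\hat g)^2$.

Let $P_S$ project onto the span of the columns in $S$. The estimator is

$$\tilde\mu=\sum_S\tilde\nu(S)P_SY,\qquad \tilde\nu(S)\propto\nu(S)\exp\left(-\tfrac14\|Y-P_SY\|^2-\tfrac12\operatorname{rank}P_S\right),\tag{3}$$

where the weights $\tilde\nu$ sum to one.

Section 2 states the theorems, and Section 3 relates them to earlier work. Section 4 constructs the staircase experts. Section 5 shows what a small risk implies about an arbitrary expert, and Section 6 turns this into the bound for $\tilde\mu$. Three technical lemmas are proved in the appendix.

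## 2. Competitive Analysis of Future Loss

Let $\mathcal M$ denote the class in [8]: priors under which the coefficients are independent with a common symmetric, unimodal distribution. Our upper bound covers a larger class $\mathcal B$. A prior in $\mathcal B$ draws half-widths $s\in[0,\infty)^p$ from an arbitrary distribution, and then draws the coefficient vector $\theta$ uniformly from the box $\prod_j[-s_j,s_j]$. By Khinchine's theorem, every symmetric, unimodal distribution is a mixture of centered uniforms. Hence $\mathcal B$ contains $\mathcal M$, products of different symmetric, unimodal priors, and all mixtures of these. Examples include the horseshoe and the usual hierarchical spike-and-slab priors.

We use two measures of future loss. The quadratic risk of an estimator is $Q(\beta,\hat\mu)=E\|\hat\mu-\mu\|^2$. The predictive divergence of a forecast $\hat P(\cdot\mid Y)$ for an independent copy of $Y$ is

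$$R(\beta,\hat P)=E\,D\big(N(\mu,I_n)\,\|\,\hat P(\cdot\mid Y)\big).$$

By the chain rule, $R$ adds the expected marginal losses of [8] over a second pass through the design.

The expert with prior $\pi$ uses the posterior mean $\hat\mu_\pi=E_\pi(X\theta\mid Y)$ and the posterior predictive distribution. Denote their risks by $Q(\beta,\pi)$ and $R(\beta,\pi)$. Let $Q_t(\beta,\pi)$ be the expert's quadratic risk when the noise has known variance $1/t$. Then

$$R(\beta,\pi)=\tfrac12\int_1^2Q_t(\beta,\pi)\,dt .\tag{4}$$

This is Theorem 1 of [3] with equal past and future variances. Its proof involves only the marginal density of the data, so the prior need not have a density.

Throughout, $c$ and $C$ denote positive universal constants. The first theorem shows that some experts are out of reach.

**Theorem 1.** *Let $G=\alpha I+(1-\alpha)\mathbf 1\mathbf 1^t$ with $0<\alpha\le1$, and let $\kappa=1+p(1-\alpha)/\alpha$. For every estimator $\hat\mu$ there exist $\beta$ and $\pi\in\mathcal M$ such that*

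$$Q(\beta,\hat\mu)\ge p/5,\qquad Q(\beta,\pi)\le3+Cp\kappa^{-2/3}.\tag{5}$$

*The same holds for every forecast $\hat P$, with $R$ in place of $Q$.*

The second theorem bounds the risk of every expert from below, at every $\beta$, by a function that $\tilde\mu$ attains. Put

$$J=\min(A,\sqrt A/\alpha),\qquad \Gamma=K+J\log^{3/2}(2p).$$

Since $\alpha\le1\le A$ and $K^3=AJ^2$, we have

$$1\le J=K\sqrt\eta\le K.\tag{6}$$

**Theorem 2.** *Let $\Lambda(S)=|S|-\log\nu(S)$, and define the bounding function*

$$B(\beta)=\min_S\left\{\|\mu-P_S\mu\|^2+\Lambda(S)\right\}.$$

*For every design with columns of unit length,*

$$(\forall\beta,\ \forall\pi\in\mathcal B)\qquad \tfrac14Q(\beta,\tilde\mu)\le B(\beta)\le C\,\Gamma\,\big(1+Q(\beta,\pi)\big).\tag{7}$$

*The same holds with $R$ in place of $Q$ and the forecast $N(\tilde\mu,I_n)$ in place of $\tilde\mu$.*

To combine these, define the competitive ratio

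$$\rho(X)=\inf_{\hat\mu}\ \sup_{\beta,\ \pi\in\mathcal M}\ \frac{Q(\beta,\hat\mu)}{1+Q(\beta,\pi)} .$$

Least squares shows that $\rho(X)\le p$.

**Corollary 1.** *Fix $0\le\alpha<1\le A\le\alpha+p(1-\alpha)$. Over standardized designs with at most $p$ columns and eigenvalues in $[\alpha,A]$,*

$$cK\le\sup_X\rho(X)\le C\,\Gamma .\tag{8}$$

*If $\alpha^2A\ge\log^9(2p)$, the supremum has exact order $\kappa^{2/3}$. These statements also hold with $R$ in place of $Q$, or $\mathcal B$ in place of $\mathcal M$.*

The upper limit on $A$ is no restriction, because the trace of $G$ equals the number of columns.

*Proof.* The upper bound is Theorem 2, since $\Gamma$ increases with $A$, $1/\alpha$ and $p$. For the lower bound with $\alpha>0$, apply Theorem 1 with $m=\lfloor(A-\alpha)/(1-\alpha)\rfloor$ columns. The largest eigenvalue $A'$ of that design satisfies $A/2\le A'\le\min(A,m)$. Its ratio is therefore at least $c\min\{m,(A'/\alpha)^{2/3}\}\ge cK/2$. If $\alpha=0$, use $\lfloor A\rfloor$ columns with correlation near one. Finally, $\alpha^2A\ge\log^9(2p)$ implies $\eta\le\log^{-3}(2p)$, so that $\Gamma\le2K\asymp\kappa^{2/3}$. □

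For a fixed common correlation, $K\asymp p^{2/3}$ and $J\asymp p^{1/2}$. The two theorems then give the middle row of Table 1.

These results have limits. When $\alpha^2A$ is small, the two sides of (8) can differ by a factor of order $\log^{3/2}p$. We do not determine the correct logarithmic factor there, nor whether one is needed for $\mathcal M$. One is needed for $\mathcal B$, whose limits include the coordinate experts when $G=I$ [5]. Also, (3) sums over all subsets, and we make no claim that it can be computed quickly.

Both proofs use the following device. Draw $Y$ from the true model (1), and then draw $\theta$ from the expert's posterior. Let $\phi$ be the standard normal density on $\mathbb R^n$, and let $\phi_\pi(y)=\int\phi(y-X\theta)\,\pi(d\theta)$. The joint distribution is

$$\pi(d\theta)\,\phi(y-X\theta)\,\ell(y)\,dy,\qquad \ell(y)=\phi(y-\mu)/\phi_\pi(y).\tag{9}$$

Differentiation gives

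$$\nabla\log\ell(y)=\mu-\hat\mu_\pi(y),\qquad \nabla^2\log\ell(y)=-\operatorname{Cov}(X\theta\mid y).\tag{10}$$

Thus $\ell$ is log-concave whatever the prior, and the gradient of $\log\ell$ is the expert's error.

## 3. Connections

For the familiar classes of experts, collinearity costs nothing in order. Risk inflation is $O(\log p)$ for every design [7]. Mixtures of least squares fits obtain this factor against the best subset and adapt to the $\ell_1$ norm as well [14, 19]. If the experts are limited to priors $N(0,\sigma^2I)$, they are ridge estimators, and Kneip's theorem [13] gives a constant factor for every design. Theorem 1 shows that no design-free result of either kind extends to $\mathcal M$.

Empirical Bayes theory treats richer classes of priors. Jiang and Zhang [11] compete with all separable rules in the orthonormal case under moment conditions, and Chen and Wu [4] sharpen the regret bounds for independent observations. Han and Zhang [10] allow correlated observations, taking the marginal Bayes rule as the benchmark. Ročková [20] bounds the predictive divergence of particular spike-and-slab priors in sparse regression. Our benchmark is the full posterior under the best prior for a fixed, unrestricted $\beta$. We know of no earlier bound on the competitive ratio for this benchmark under collinearity.

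The mechanism closest to Theorem 1 is the self-regularization of non-negative least squares, found by Slawski and Hein [21] and Meinshausen [15]. They show that sign constraints act as a penalty when the predictors are positively correlated. A staircase prior moves the corner of the constraint set to a point of the oracle's choosing. The limiting expert is a multivariate version of Katz's estimator of a positive mean [12].

We also borrow several tools. Prékopa's theorem says that marginals of log-concave functions are log-concave. The Brascamp–Lieb inequality implies that multiplying a normal density by a log-concave function cannot increase its covariance matrix. Both appear in [2]. The covariance signs in Lemma 1 follow an idea of Efron [6]. Section 6 uses Maurey's random sparsification [17] and the perceptron argument [16].

## 4. Lower Bounds for the Competitive Ratio

The class $\mathcal M$ is invariant under changes of scale. In this section we therefore divide $X$ by $\sqrt\alpha$, so that

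$$G=I+(\kappa-1)ee^t,\qquad e=\mathbf 1/\sqrt p .$$

We start with an idealized expert who knows a one-sided bound for each coefficient.

**Lemma 1.** *Let $\pi$ be Lebesgue measure on $[0,\infty)^p$, and let $\beta=\tau\mathbf 1$ with $\tau>0$. Then*

$$Q(\beta,\pi)\le2+\frac p{\kappa\tau^2}+48p\left(\tau+\frac1{\kappa\tau}\right)^4 .$$

*Proof.* The risk depends on $X$ only through $G$, so take $X=G^{1/2}$. A variable $T$ with log-concave density $q$ on $[0,\infty)$ has an increasing hazard rate. Consequently [1],

$$q(0)\,ET\le1,\qquad ET^2\le2(ET)^2,\qquad ET^4\le24(ET)^4.\tag{11}$$

Let $m(y)$ and $V(y)$ be the posterior mean and covariance of $\theta$. Under (9), Prékopa's theorem shows that $\theta_j$ has a log-concave marginal density $q$. By symmetry, $q$ and its mean $\bar m$ do not depend on $j$.

*Bias.* Integrate the $j$th partial derivative of the posterior density over the orthant. This shows that the posterior density of $\theta_j$ at zero is $X_j^t(Xm(y)-y)$. Averaging over $Y$ gives $q(0)=\kappa(\bar m-\tau)$. By (11),

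$$0\le\bar m-\tau\le\frac1{\kappa\bar m}\le\frac1{\kappa\tau}.\tag{12}$$

The squared bias is $p\kappa(\bar m-\tau)^2\le p/(\kappa\tau^2)$.

*Variance.* The Jacobian of $Xm(y)$ is $M=G^{1/2}VG^{1/2}$. By the Gaussian Poincaré inequality, the total variance is at most $E\|M\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Brascamp–Lieb gives $0\preceq M\preceq I$. The projection $P=I-ee^t$ satisfies $PG^{1/2}=P$, so

$$\|M\|_F^2\le\|PMP\|_F^2+2\|Me\|^2\le\|V\|_F^2+2 .$$

The posterior density has the form $f_0(T)\prod_jf_j(\theta_j)$, where $T=\sum_j\theta_j$ and every factor is log-concave. For $i\ne j$, the pair $(\theta_i,\theta_j)$ has density $f_i(\theta_i)f_j(\theta_j)h(\theta_i+\theta_j)$ with $h$ log-concave. Thus $\theta_i$ is stochastically decreasing in $\theta_j$, and $V_{ij}\le0$.

Similarly, for $p\ge2$ the pair $(\theta_j,T)$ has density $f_j(\theta_j)f_0(T)h_j(T-\theta_j)$ with $h_j$ log-concave. Thus $T$ is stochastically increasing in $\theta_j$, and $\sum_iV_{ij}\ge0$.

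Together these give $\sum_{i\ne j}|V_{ij}|\le V_{jj}$. Applying (11) to the posterior gives $V_{jj}\le m_j^2$. Hence

$$E\|V\|_F^2\le2\sum_jEV_{jj}^2\le2\sum_jEm_j^4\le2\sum_jE\theta_j^4\le48p\,\bar m^4,$$

and (12) completes the proof. □

A single symmetric, unimodal density can supply all $p$ bounds at once. Take $\tau=\kappa^{-1/6}$. For $N\ge1$ and $u\in[0,7]^p$, let $\beta_j=jN+u_j$. Let $\pi_\beta\in\mathcal M$ have scalar density proportional to

$$\sum_{k=1}^pN^{-k}\,I\{|x|\le\beta_k+\tau\}.\tag{13}$$

**Lemma 2.** *If $N$ is large enough, then $t\,Q_t(\beta,\pi_\beta)\le3+Cp\kappa^{-2/3}$ for all $u\in[0,7]^p$ and all $t\in[1,2]$.*

The appendix derives this from Lemma 1 by letting $N\to\infty$.

*Proof of Theorem 1.* Fix such an $N$. Lemma 2 and (4) give the bounds for the expert, for every $u$.

Now draw the $u_j$ independently from the density proportional to $\sin^2(x/2)$ between its first two non-negative zeros. This density is supported in $[0,7]$ and has Fisher information 1. At noise variance $1/t$, the van Trees inequality [9] says that the error matrix $E(\hat\beta-\beta)(\hat\beta-\beta)^t$ of any estimator is at least $(tG+I)^{-1}$. The Bayes risk for estimating $\mu$ is therefore at least

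$$\operatorname{tr}\,G(tG+I)^{-1}\ge p/(t+1).$$

Taking $t=1$, every estimator has risk at least $p/2$ for some $u$.

The posterior predictive distribution for this random $\beta$ minimizes the average of $R$. By (4), that minimum is at least $(p/2)\log(3/2)>p/5$. □

## 5. The Mixture of Boxes

We return to an arbitrary design with columns of unit length. Fix $\beta$ and $\pi\in\mathcal B$, and abbreviate $Q=Q(\beta,\pi)$, which we may assume finite. Extend (9) by drawing the half-widths $s$ together with $\theta$ from the posterior. Write $E_s$ and $\Pr_s$ for conditioning on $s$ alone. Define

$$\Delta=\mu-\hat\mu_\pi(Y),\qquad r=Y-X\theta,\qquad b=E_s\theta,\qquad g=E_s\Delta .$$

For the $n$-vectors $\Delta$, $r$ and $g$, a subscript $j$ denotes the inner product with $X_j$. Note that

$$E\|g\|^2\le E\|\Delta\|^2=Q,\qquad \sum_jE\Delta_j^2\le AQ .\tag{14}$$

Set $H=4\sqrt{\log2p}$, so that $H>3$. Let $F_j$ be the event $\{|r_j-g_j|>H\}$.

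**Lemma 3.** *For almost every $s$:*

*(a) $E_sr=g$;*

*(b) $\Pr_s(F_j)\le2(2p)^{-8}$;*

*(c) if $s_j>0$ and $f(\theta)$ is bounded, Lipschitz in $\theta_j$ and zero at $\theta_j=\pm s_j$, then $E_s(\partial_jf+f\Delta_j)=0$.*

*Proof.* Given $s$, the pair $(\theta,r)$ has density proportional to $\phi(r)\ell(X\theta+r)$, with $\theta$ confined to the box. By (10), integration by parts in $r$ gives (a), and integration by parts in $\theta_j$ gives (c).

By Prékopa's theorem, the density of $r$ is $\phi$ times a log-concave function. So is every exponential tilt of it. By Brascamp–Lieb, the cumulant generating function of $r_j$ has second derivative at most 1. Chernoff's bound gives $\Pr_s(F_j)\le2e^{-H^2/2}$, which is (b). □

Next we measure how much room the posterior leaves for each coefficient. Let $\mathcal G_j$ be generated by $s$, $Y$ and the coordinates of $\theta$ other than $\theta_j$. The quantity $h_j=\theta_j+r_j$ is $\mathcal G_j$-measurable. Given $\mathcal G_j$, the distribution of $\theta_j$ is $N(h_j,1)$ truncated to $[-s_j,s_j]$. Put

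$$d_j=(|h_j|-s_j)_+,\qquad v_j=\min(s_j,1,1/d_j)^2,$$

and note that $d_j\le|r_j|$. The next two lemmas are proved in the appendix.

**Lemma 4.** *For every $\mathcal G_j$-measurable $a$,*

$$E\big[\min\{(\theta_j-a)^2,1\}\mid\mathcal G_j\big]\ge v_j/800 .$$

*Also, $E[s_j-|\theta_j|\mid\mathcal G_j]\le\min(s_j,1/d_j)$.*

**Lemma 5.** *Let $\psi(x)=\min(x^2,|x|)$. For any prior and any unit vector $u\in\mathbb R^n$,*

$$E\Big(E\big[\psi\big(u^t(X\theta-\mu)\big)\mid Y\big]\Big)^2\le8\,E(u^t\Delta)^2 .$$

Lemma 5 says that an accurate posterior mean forces a concentrated posterior. We use it to bound the weights

$$w_j=E_s\big[(v_j+I\{F_j\})\,|\Delta_j|\big].$$

**Lemma 6.** *The total $W=\sum_jEw_j$ satisfies $W\le CJ(1+Q)$.*

*Proof.* Let $\bar v_j=E(v_j\mid Y)$. First take $u=X_j$. Then $u^t(X\theta-\mu)$ equals $\theta_j$ minus a $\mathcal G_j$-measurable quantity. Lemmas 4 and 5 give $E\bar v_j^2\le CE\Delta_j^2$, so $\sum_jE\bar v_j^2\le CAQ$.

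If $\alpha>0$, we can also take $u=XG^{-1}e_j/\gamma_j$, where $e_j$ is the $j$th coordinate vector and $\gamma_j^2=(G^{-1})_{jj}\in[1,1/\alpha]$. Now $u^t(X\theta-\mu)=(\theta_j-\beta_j)/\gamma_j$. Since $\psi(x/\gamma_j)\ge\min(x^2,1)/\gamma_j^2$, the same lemmas give

$$\sum_jE\bar v_j^2\le C\sum_j\gamma_j^2\,E(e_j^tG^{-1}X^t\Delta)^2\le CQ/\alpha^2 .$$

Use the smaller of the two bounds. By Cauchy–Schwarz and (14),

$$\sum_jE\,v_j|\Delta_j|=\sum_jE\,\bar v_j|\Delta_j|\le CJQ .$$

By Lemma 3(b), the terms with $I\{F_j\}$ add at most $p\sqrt{2Q}\,(2p)^{-4}\le1+Q$. □

Given $s$, we sort the coordinates into three types:

- $j$ is *pinned* if $|g_j|>H$ and $s_j|g_j|>1$;
- $j$ is *wide* if $|g_j|\le H$ and $s_j>6H$;
- $j$ is *narrow* otherwise.

A pinned coordinate is pressed against an end of its interval, as in Section 4.

**Lemma 7.** *(a) If $j$ is pinned, then $1/|g_j|\le4w_j$.*

*(b) If $j$ is narrow, then $|b_j|\le36H^2w_j$.*

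*(c) The expected number of wide coordinates is at most $1+12HW$.*

*Proof.* Outside $F_j$ we have $d_j\le|g_j|+H$.

(a) Outside $F_j$, $d_j\le2|g_j|$. Hence $v_j+I\{F_j\}\ge1/(4g_j^2)$ everywhere. The claim follows from $E_s|\Delta_j|\ge|g_j|$.

(b) We may assume $s_j>0$. Lemma 3(c) with $f=(s_j^2-\theta_j^2)/2$ gives $b_j=E_s(f\Delta_j)$. Since $0\le f\le s_j(s_j-|\theta_j|)$, Lemma 4 reduces the claim to

$$s_j\min(s_j,1/d_j)\le36H^2(v_j+I\{F_j\}).\tag{15}$$

A narrow coordinate has $s_j\le6H$, so (15) holds on $F_j$. Outside $F_j$ there are two cases. If $|g_j|>H$, then $s_j<1$ and $s_jd_j\le2$, so $v_j\ge s_j^2/4$. If $|g_j|\le H$, then $s_j^2\le36H^2$ and $s_jd_j\le12H^2$. This gives (15) for each of the three possible values of $v_j$.

(c) Let $j$ be wide, and put $\omega=X_j^t(X\theta-\mu)=X_j^tZ-r_j$. With the other coordinates of $\theta$ fixed, $\omega$ is a translate of $\theta_j$. Let $a$ be the fraction of $[-s_j,s_j]$ on which $|\omega|\le3H$, so that $a\le1/2$. Define $f$ by

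$$\partial_jf=I\{|\omega|\le3H\}-a,\qquad f=0\ \text{ at }\theta_j=-s_j .$$

Then $f$ also vanishes at $\theta_j=s_j$, and $|f|\le\min(s_j-|\theta_j|,6H)$. We have $s_j>1$, and $d_j\le2H$ outside $F_j$. Lemma 4 therefore gives

$$E\big[|f|\mid\mathcal G_j\big]\le\min(6H,1/d_j)\le6H(v_j+I\{F_j\}).$$

By Lemma 3(c), $E_s\partial_jf\le6Hw_j$. On the other hand, $|\omega|\le3H$ unless $F_j$ occurs or $|X_j^tZ|>H$. Thus every wide $j$ satisfies

$$1\le12Hw_j+2\Pr\nolimits_s(F_j)+2\Pr\nolimits_s(|X_j^tZ|>H).$$

Sum over $j$ and take expectations. Unconditionally $Z$ is standard normal, so the probabilities contribute at most $8p(2p)^{-8}\le1$. □

## 6. Proof of Theorem 2

Leung and Barron [14] prove that, for any distribution $\nu$ on a finite family of projections, the mixture (3) satisfies

$$Q(\beta,\tilde\mu)\le\min_S\big\{\|\mu-P_S\mu\|^2+\operatorname{rank}P_S-4\log\nu(S)\big\}.$$

This gives the first inequality in (7). For the second, we construct a random subset $S$ with small expected cost $\Lambda(S)$ and small expected approximation error.

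Given $s$, put every pinned or wide coordinate in $S$, and set $\tilde b_j=b_j$ for these. Include each narrow coordinate with probability $q_j=\min(1,|b_j|/H)$, using fresh independent randomness. Set $\tilde b_j=b_j/q_j$ if it is included, and $\tilde b_j=0$ otherwise.

The vector $\varepsilon=X(\tilde b-b)$ has mean zero given $(s,\theta,Y)$. Independence and Lemma 7(b) give

$$E\|\varepsilon\|^2\le H\,E\sum_{j\text{ narrow}}|b_j|\le36H^3W\le C\,\Gamma(1+Q).\tag{16}$$

By Lemma 7(b) and (c), the expected number of members of $S$ that are not pinned is at most $1+48HW$.

The next lemma shows why $\nu$ has the form that it does: the pinned coordinates can be named without paying $\log p$ for each.

**Lemma 8.** $E\Lambda(S)\le C\,\Gamma(1+Q)$.

*Proof.* Start from $\hat g=0$. While some $j$ has $|X_j^t(g-\hat g)|>1$, add $\pm X_j$ to $\hat g$, using the sign of that inner product. Each step lowers $\|g-\hat g\|^2$ by more than 1. The process stops after $k\le\|g\|^2$ steps, with

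$$\|\hat g\|\le2\|g\|,\qquad \max_j|X_j^t\hat g-g_j|\le1 .$$

In the definition of $\nu$, this sequence of draws has probability $2^{-k-1}(2p)^{-k}$. Its odds satisfy $\sum_jo_j\le1+4K\|g\|^2$. Hence

$$\Lambda(S)\le2+(H^2+4K)\|g\|^2+\sum_{j\in S}\{1+\log(1+1/o_j)\}.$$

Each term of the last sum is at most $1+\log2p\le H^2$.

For pinned $j$ we can do better. Put $x=\sqrt\eta\,|g_j|$. Since $|X_j^t\hat g|\ge|g_j|/2$, we have $o_j\ge x^2/4$. Lemma 7(a) then gives

$$1+\log(1+1/o_j)\le1+4/x\le x^2+5/x\le\eta g_j^2+20w_j/\sqrt\eta .$$

Because $\eta\sum_jg_j^2\le K\|g\|^2$, it follows that

$$E\Lambda(S)\le2+(H^2+5K)Q+20W/\sqrt\eta+H^2(1+48HW).$$

Now apply Lemma 6, and recall from (6) that $J/\sqrt\eta=K$. □

It remains to show that $X\tilde b$ is near $\mu$. This is not automatic, because $s$ was drawn after seeing $Y$ and so carries information about the noise. The small cost of $S$ limits the harm that this dependence can do.

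**Lemma 9.** $E\|X\tilde b-\mu\|^2\le C\,\Gamma(1+Q)$.

*Proof.* Let $a=Xb-\mu$ and $\tilde a=a+\varepsilon=X\tilde b-\mu$. Since $X\theta-\mu=Z-r$, Lemma 3(a) gives $a=E_s(Z-\Delta)$. In particular, $a$ is square integrable. As $\varepsilon$ is conditionally centered,

$$E\|\tilde a\|^2-E\|\varepsilon\|^2=E\|a\|^2=E\,a^t(Z-\Delta)=E\,\tilde a^t(Z-\Delta).$$

Let $\Pi_S$ project onto the span of $\mu$ and the columns in $S$. This space contains $\tilde a$, so

$$\tilde a^t(Z-\Delta)\le\tfrac12\|\tilde a\|^2+\|\Pi_SZ\|^2+\|\Delta\|^2 .$$

Therefore

$$E\|\tilde a\|^2\le2\big(E\|\varepsilon\|^2+E\|\Pi_SZ\|^2+Q\big).\tag{17}$$

For a fixed subset $T$, $E\exp(\|\Pi_TZ\|^2/4)\le2^{(|T|+1)/2}$. Whatever the dependence between $S$ and $Z$, Jensen's inequality gives

$$\exp E\big[\tfrac14\|\Pi_SZ\|^2-\Lambda(S)\big]\le\sum_T\nu(T)e^{-|T|}2^{(|T|+1)/2}\le\sqrt2 .$$

Thus $E\|\Pi_SZ\|^2\le4E\Lambda(S)+2$. Substitute this, (16) and Lemma 8 into (17). □

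Since $\tilde b$ is supported on $S$, we have $B(\beta)\le E\|X\tilde b-\mu\|^2+E\Lambda(S)$. Lemmas 8 and 9 now prove (7).

For the predictive divergence, the forecast $N(\tilde\mu,I_n)$ has risk $Q(\beta,\tilde\mu)/2\le2B(\beta)$. Let $\pi_t\in\mathcal B$ be the distribution of $\sqrt t\,\theta$ under $\pi$. For $1\le t\le2$,

$$B(\beta)\le B(\sqrt t\beta)\le C\,\Gamma\{1+Q(\sqrt t\beta,\pi_t)\}=C\,\Gamma\{1+t\,Q_t(\beta,\pi)\}.$$

Integrating over $t$ and using (4) gives $B(\beta)\le C\,\Gamma\{1+4R(\beta,\pi)\}$. This completes the proof of Theorem 2. □

## Appendix: Proofs

### A.1. The Staircase

*Proof of Lemma 2.* The quantity $tQ_t$ is the quadratic risk for the design $\sqrt tX$ with unit noise. By compactness, it suffices to treat a sequence with $N\to\infty$, arbitrary $u\in[0,7]^p$, and $t\to t_0\in[1,2]$.

Put $\delta=\theta-\beta$. The posterior density of $\delta$ is proportional to $\phi(Z-\sqrt tX\delta)\prod_jf_j(\delta_j)$, where

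$$f_j(x)=\sum_{k=1}^pN^{j-k}\,I\{|\beta_j+x|\le\beta_k+\tau\}.$$

The terms with $k>j$ total at most $p/N$. For $N\ge16$, the terms with $k<j$ vanish unless $x\le-N/2$. Consequently,

$$f_j(x)\to I\{x\le\tau\},\qquad I\{0\le x\le\tau\}\le f_j(x)\le p(1+|2x|^p).\tag{18}$$

Since $X$ has full column rank, dominated convergence applies for each $Z$. The posterior mean of $\delta$ tends to the posterior mean under Lebesgue measure on $\{\delta:\delta_j\le\tau\text{ for all }j\}$.

To pass to the risks, let $C'$ denote constants that do not depend on $N$, $u$, $t$ or $Z$. By the lower bound in (18), the normalizing constant of the posterior is at least $e^{-\|Z\|^2}/C'$. By the upper bound, the posterior expectation of $\exp(\|Z-\sqrt tX\delta\|^2/4)$ is then at most $C'e^{2\|Z\|^2}$. Jensen's inequality bounds the loss of the posterior mean by $C'(1+\|Z\|^2)$. Hence the risks converge too.

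The substitution $\theta'=\sqrt{t_0}\,(\tau\mathbf 1-\delta)$ turns the limit into the problem of Lemma 1, with noise $-Z$ and with $\sqrt{t_0}\,\tau$ in place of $\tau$. As $\tau=\kappa^{-1/6}$ and $\kappa\ge1$, the limiting risk is at most $2+Cp\kappa^{-2/3}$. □

### A.2. Posterior Spread

*Proof of Lemma 4.* Drop the subscript $j$, and assume $s>0$. At distance $x$ from its mode, within $[-s,s]$, the truncated normal density equals its maximum times $e^{-dx-x^2/2}$. The support contains an interval of length $\sqrt v$ with one end at the mode. The maximum is therefore at most $e^{3/2}/\sqrt v<5/\sqrt v$. So $|\theta-a|>\sqrt v/20$ with probability at least $1/2$, which proves the first claim.

For the second, the bound $s$ is trivial, so by symmetry assume $h>s$. Then $s-|\theta|\le s-\theta$. The latter has density proportional to $e^{-dx-x^2/2}$ on $[0,2s]$. It is stochastically smaller than an exponential variable with mean $1/d$. □

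*Proof of Lemma 5.* Condition on the component of $Z$ orthogonal to $u$, and let $\xi=u^tZ\sim N(0,1)$. Put $\omega=u^t(X\theta-\mu)$. As $\xi$ varies, the posterior distributions of $\omega$ form an exponential family with natural parameter $\xi$. Define

$$m(\xi)=E(\omega\mid\xi)=-u^t\Delta,\qquad \bar\psi(\xi)=E(\psi(\omega)\mid\xi),\qquad \sigma^2=Em(\xi)^2 .$$

The function $\psi$ is Lipschitz with constant 2, so

$$|\bar\psi'(\xi)|=|\operatorname{Cov}(\psi(\omega),\omega\mid\xi)|\le2\operatorname{Var}(\omega\mid\xi)=2m'(\xi).$$

Thus $|\bar\psi(\xi)-\bar\psi(\xi')|\le2|m(\xi)-m(\xi')|$ for all $\xi,\xi'$, and $\operatorname{Var}\bar\psi\le4\sigma^2$.

Stein's identity [18] gives

$$E\omega^2=Em'(\xi)+\sigma^2=E\,\xi m(\xi)+\sigma^2\le\sigma+\sigma^2 .$$

Hence $E\bar\psi\le\min\{E\omega^2,(E\omega^2)^{1/2}\}\le2\sigma$, and $E\bar\psi^2\le8\sigma^2$. Averaging over the orthogonal component finishes the proof. □
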